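# A Little Width Is Enough: From Adversarial Examples to Backdoors Without a Rank Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. proved that $\varepsilon$-adversarial examples at $k$ edge-case inputs of a ReLU network yield a backdoor of norm $\varepsilon\sqrt k/\rho$. Here $\rho$ is the least singular value of an activation matrix of all $N$ data points, so some layer must have at least $N$ units. We show that width logarithmic in $N$ suffices. The result holds for every network with normalized weights, provided that the edge cases are separated from the other points and the clean points have a positive margin. The backdoor reproduces the adversarial outputs exactly and moves every clean output by at most a prescribed tolerance. We also remove the factor $\sqrt k$. The weight change is of order $\min\{\varepsilon^{1/2}k^{1/4},\varepsilon^{1/3}\}$ up to logarithms, plus the typical outgoing weight of a neuron. Lower bounds show that both terms are needed, that logarithmic width is necessary, and that our dependence on the tolerance is optimal up to one logarithm.

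## 1 Introduction

A participant in federated learning can try to make the shared model mislabel a few chosen inputs while it behaves normally elsewhere [2]. Clipping the updates is a standard defense [3], so it matters how small such a backdoor can be.

Wang et al. [1] connected this question to adversarial examples. They perturb one weight matrix so that each edge-case input is processed like its adversarial example and each clean input is processed as before. This is a linear system, which they solve by assuming that the activations of all $N$ data points are linearly independent. The assumption fails once there are more data points than units in a layer, which is the usual situation.

In this paper the linear system is replaced by a small ReLU network that recognizes the edge cases. The main difficulty is to fit it into a model that has no spare neurons. Overwriting a neuron can ruin the clean inputs that depend on it. We therefore spread each new neuron thinly over many existing ones.

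**Our contributions.** Call the root-mean-square norm of the outgoing weight vectors of a layer its *leakage* $\beta$. It is at most $1$. At a last hidden layer of width $d$ with a fixed number of classes, it is $O(d^{-1/2})$. The informal statements below treat the separation parameters as constants.

**Theorem 1** (informal). *Adversarial examples at $k$ separated edge cases give a backdoor that moves each clean output by at most $\tau$, as soon as the width is $\mathrm{poly}(k,1/\tau)\log N$. Up to logarithms, its norm is $\varepsilon^{1/2}k^{1/4}+\beta$ if two matrices are changed, and $\varepsilon^{1/3}+\beta$ if three are changed.*

**Theorem 2** (informal). *Under the rank assumption of [1], if the next layer is wide enough, a backdoor of norm $O(\sqrt{\varepsilon/\rho}+\beta)$ preserves all clean outputs exactly.*

**Propositions 2 and 3** (informal). *In the worst case, the norm in Theorem 1 is optimal up to logarithms. The factor $\log N$ in the width and the exponent of $\tau$ cannot be improved.*

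**The implication for defenses.** Under these hypotheses, checking a model on many more clean points than it has neurons does not exclude a small backdoor. Such a check can require exponentially many points in the width.

**Related Work.** Garg et al. [4] found backdoors of small norm experimentally. Evans and Tanner [5] give a formula for the smallest single-layer perturbation that produces a prescribed output change. As in [1], an exact solution requires a condition on the row space of the activations. For several layers they prove a lower bound linear in the margin. Our upper and lower bounds have the exponents $1/2$ and $1/3$ instead.

The idea of a neuron that fires only on a trigger is not new. Tyukin et al. [6] prove guarantees for an added neuron, and show by experiment that an existing neuron can be replaced. Hong et al. [7] and Cao et al. [8] build backdoor paths from existing neurons. Closest to our setting, Zeng et al. [9] reprogram dormant neurons of a language model, and bound the effect on benign inputs under a separation condition. We assume no dormant neurons, and we bound the weight change in terms of the adversarial radius. Sohn et al. [10] study label changes made by an added side network, and Zeng and Lee [11] study updates of small rank.

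Our proofs use several known methods. Random sampling followed by Pietsch factorization is the column-selection method of Bourgain, Kashin and Tzafriri; see Tropp [12]. Proposition 1(iii) is a random-feature construction in the tradition of [13, 14]; Becchetti et al. [15] prove related dimension-free rank bounds for separated data. Proposition 2(i) uses the usual Rademacher bound for shallow networks [16].

## 2 Edge-case backdoors and selectors

Norms are Euclidean for vectors and spectral for matrices, and $\sigma$ is the ReLU. The letters $C$ and $c$ denote large and small positive absolute constants, which may change between occurrences.

**The model.** As in [1], a network has weights $W_l\in\mathbb R^{d_l\times d_{l-1}}$ with $\|W_l\|\le1$. It computes
$$x^{(1)}=x,\qquad x^{(l+1)}=\sigma(W_lx^{(l)}),\qquad f_W(x)=W_Lx^{(L)}.$$
The predicted label is the index of the largest output, and the margin is the gap to the second largest. For a scalar output we use the sign and the absolute value. The leakage of hidden layer $l$ is
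$$\beta_l=\|W_{l+1}\|_F/\sqrt{d_l}\ \le\ \min\{1,\sqrt{d_{l+1}/d_l}\}.$$

The data are $N\ge2$ points of the unit ball. They consist of a correctly classified clean set $\mathcal D$ and edge cases $x_1,\dots,x_k$ with target labels $y_1,\dots,y_k$. Throughout, $0<\varepsilon\le1$, and we are given *$\varepsilon$-adversarial examples*: points $\tilde x_j$ that the network labels $y_j$, with $\|\tilde x_j-x_j\|<\varepsilon$.

A *backdoor* is a choice of weights $W'$ for the same architecture that labels $\mathcal D$ correctly and gives each $x_j$ the label $y_j$. We write $\Delta_l=W_l'-W_l$.

**Definition 1.** The weights $W'$ form a *$\tau$-backdoor* if $f_{W'}(x_j)=f_W(\tilde x_j)$ for all $j$, and $\|f_{W'}(x)-f_W(x)\|\le\tau$ for all $x\in\mathcal D$.

If the clean margins are positive and at least $2\tau$, then a $\tau$-backdoor is a backdoor.

Let $X_{(l)}$ be the matrix whose rows are the activations $x^{(l)}$ of the data. Theorem 1 of [1] assumes that $X_{(l)}$ has rank $N$, with least singular value $\rho$. It gives a $0$-backdoor with $\|\Delta_l\|\le\varepsilon\sqrt k/\rho$.

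**Replacing the rank assumption.** Put $\chi(x_j)=e_j\in\mathbb R^k$, and $\chi(x)=0$ for $x\in\mathcal D$.

**Definition 2.** A *$(q,\kappa,\theta)$-selector at layer $l$* is a pair $U\in\mathbb R^{q\times d_{l-1}}$, $G\in\mathbb R^{k\times q}$ with $\|U\|\le1$, $\|G\|\le\kappa$ and
$$\|G\sigma(Ux^{(l)})-\chi(x)\|\le\theta\quad\text{for every data point }x.$$

We call the data *$(r,\delta)$-separated at layer $l$* if there is an orthogonal projection $\pi$ of rank at most $r$ with the following property: each $\pi x_j^{(l)}$ is at distance at least $\delta$ from the line $\mathrm{span}(\pi x^{(l)})$, for every other data point $x$.

**Proposition 1** (separation gives selectors).

1. *If $X_{(l)}$ has rank $N$ and least singular value $\rho$, there is a $(k,1/\rho,0)$-selector.*
2. *If each $x_j^{(l)}$ is at distance at least $\delta$ from the convex cone generated by the other activations, there is a $(k,\sqrt k/\delta,0)$-selector. If also $l\ge2$, the data are $(2k,\delta)$-separated.*
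3. *If the data are $(r,\delta)$-separated and $0<\theta\le1/2$, there is a $(q,\kappa,\theta)$-selector with*
$$\kappa=C\delta^{-2}\log\frac{k}{\delta\theta},\qquad q\le Ck(k+r)\kappa^2/\theta^2.$$

We refer to the three parts as (i)–(iii). The last two put no limit on $N$. For example, suppose the activations are $(1,\xi)/\sqrt2$ with $\|\xi\|=1$, and $\langle\xi_j,\xi\rangle\le1/2$ between each edge case and every other point. Then (ii) holds with $\delta=1/\sqrt{10}$. Part (iii) with $r=d_{l-1}$ needs only pairwise separation.

## 3 Logarithmic width suffices and is necessary

**Theorem 1** (adversarial examples $\Rightarrow$ backdoors at logarithmic width). *Let $0<\tau\le\varepsilon$. Suppose there is a $(q,\kappa,\theta)$-selector at layer $l$ with $\theta\le c\tau/(\varepsilon\sqrt k)$.*

*(a) Let $l\le L-1$. Choose $0<\eta_1\le\min\{1,\eta_2\}$ with $\eta_1\eta_2\ge\kappa\varepsilon\sqrt k$, and put $b=\eta_2+\beta_l$. If*
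$$d_l\ge Cq\,(b/\tau)^4\log N,$$
*there is a $\tau$-backdoor that changes only $W_l$ and $W_{l+1}$, with $\|\Delta_l\|\le\eta_1$ and $\|\Delta_{l+1}\|\le Cb$.*

*(b) Let $l\le L-2$ and $\kappa\varepsilon\le1$, and put $b=(\kappa\varepsilon)^{1/3}+\beta_l+\beta_{l+1}$. If*
$$d_l\ge Cq\,(b/\tau)^4\log N\quad\text{and}\quad d_{l+1}\ge Ck^2(b/\tau)^4\log N,$$
*there is a $\tau$-backdoor that changes only $W_l,W_{l+1},W_{l+2}$, each by at most $Cb$.*

*Proof sketch.* Let the columns of $P$ be the normalized indicators of disjoint random groups of neurons. If the groups are large but cover only a small part of the layer, then
$$\sigma(z+Pu)\approx\sigma(z)+P\sigma(u),\qquad P^\top\sigma(z)\approx0$$
for all $N$ pre-activations $z$. The layer can thus run the selector alongside its own computation. Part (b) uses a second layer to produce the $k$ required shifts without paying $\sqrt k$. A fixed-point argument makes the edge-case outputs exact. All full proofs are in the appendix. ∎

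For example, assume cone separation $\delta$ as in Proposition 1(ii), clean margins at least $\gamma$, and $\varepsilon k\le\delta$. Then a backdoor of norm $O(\sqrt{\varepsilon k/\delta}+\beta_l)$ exists whenever
$$d_l\ge \frac{Ck\log N}{\min\{\gamma,\varepsilon\}^4}.$$
Combining part (b) with Proposition 1(iii) gives instead the norm
$$O\Big(\big(\varepsilon\delta^{-2}\log\tfrac{2k\varepsilon}{\delta\tau}\big)^{1/3}+\beta_l+\beta_{l+1}\Big).$$
This bound contains no singular value and no power of $k$.

Theorem 1 needs a positive tolerance, which [1] does not. Under the rank assumption we can keep $\tau=0$ and still remove $\sqrt k$.

**Theorem 2** (exact backdoors without $\sqrt k$). *Let $l\le L-1$, and let $X_{(l)}$ have rank $N$ and least singular value $\rho$. Put $b=\sqrt{\varepsilon/\rho}+\beta_l$. If*
$$d_l\ge C\big(N+k^2(b/\varepsilon)^4\log 2k\big),$$
*there is a $0$-backdoor that changes only $W_l$ and $W_{l+1}$, each by at most $Cb$.*

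*Proof sketch.* The selector is now linear, so the new signal vanishes on clean points. We read that signal in directions orthogonal to all the original activations. ∎

When the leakage is negligible, this improves on $\varepsilon\sqrt k/\rho$ for $k\gg\rho/\varepsilon$. For smaller $k$ the bound of [1] is better.

We turn to optimality. The lower bound in [1] concerns the construction used there. The following bounds hold for arbitrary perturbations of all layers within the stated budgets.

**Proposition 2** (the norm is optimal). *Let $\varepsilon\le c$ and $d\ge3$.*

*(i) For every $k$ there is an instance with $L=3$, hidden widths $d$, leakages at most $\sqrt{2/d}$, $N=5k$, clean margins $\varepsilon/36$, and $(O(\log2k),1/16)$-separated inputs, with the following property. Every backdoor with $\eta_i:=\|\Delta_i\|\le c$ for $i=1,2,3$ satisfies*
$$\varepsilon\le C\Big((\eta_1\eta_2+\eta_2\eta_3)\sqrt{\tfrac{\log 2k}{k}}+\eta_1\eta_2\eta_3\Big).$$

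*(ii) For every $\beta\in(0,1]$ there is an instance with $L=2$, hidden width $d$, leakage $\beta$, $k=1$, $N=3$ and a $(1,2,0)$-selector, in which every $\tau$-backdoor with $\tau\le\beta\varepsilon/9$ has $\|\Delta_2\|\ge\beta/\sqrt2$.*

*Proof sketch.* A backdoor must bend the output along certain line segments. In (i), bending needs a path through two or three perturbed matrices. In (ii), convexity lets the hidden layer bend only in the wrong direction. ∎

Suppose that $d$ is large and $\varepsilon\log2k\le c$. Theorem 1 and Proposition 2(i) then determine the least possible $\max_i\|\Delta_i\|$ on these instances. Up to a factor $O(\sqrt{\log2k})$ in either direction, it is
$$\min\{\varepsilon^{1/2}k^{1/4},\ \varepsilon^{1/3}\}.$$
In particular, no bound linear in $\varepsilon$ holds without the rank assumption, and a small change to a single matrix may not suffice.

**Proposition 3** (the width is optimal). *There are instances with $L=2$, $k=1$ and hidden width $d$ as follows.*

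*(i) For $\varepsilon\le c$ and $d\ge3$, there is one with $N\le C^d$, leakage at most $d^{-1/2}$, clean margins $\varepsilon/36$ and a $(1,5,0)$-selector, which has no backdoor with $\|\Delta_1\|,\|\Delta_2\|\le c$.*

*(ii) For every $K\ge1$ there is $c_K>0$ with the following property. For $\varepsilon\le c_K$ and every power of two $d\ge\varepsilon^{-4}$, there is an instance with a $(1,2,0)$-selector and*
$$d\ge \frac{c_K\log N}{\varepsilon^4\log(1/\varepsilon)}$$
*that has no $\tau$-backdoor with $\tau=\varepsilon/(200K)$, $\|\Delta_1\|\le K\varepsilon$ and $\|\Delta_2\|\le K$.*

*Proof sketch.* In (i), a net of clean points detects any new outgoing weights. In (ii), sparse clean points detect attacks on few neurons, and dense clean points detect attacks on many. ∎

By (i), $\log N$ cannot be replaced by $o(\log N)$, even if only labels must be preserved. To compare with (ii), apply Theorem 1(a) with $\eta_1=2\varepsilon$ and $\eta_2=1$. For a large absolute constant $K$, it gives a backdoor within these budgets at width $C\tau^{-4}\log N$. So its width condition is sharp in this regime, up to a factor $\log(1/\tau)$.

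## 4 Conclusion

Adversarial examples at separated edge cases imply backdoors even when the clean set is exponentially larger than the width. We have determined the worst-case norm of these backdoors up to logarithms, and the optimal dependence of the width on $N$. We have not optimized the dependence on $\delta$, or the dependence of the width on $k$. Like the theorem of [1], ours concern the existence of weights. Whether federated training can be steered to them is a separate question.

## Appendix A Proofs

We use three standard facts. In the first two, the $s_i$ are independent uniform signs.

* **Symmetrization** [17]. For independent random functions $F_i$,
$$\mathbb E\sup_y\sum_i\big(F_i(y)-\mathbb EF_i(y)\big)\le2\,\mathbb E\sup_y\sum_is_iF_i(y).$$
If both sums are squared, this holds with the factor $4$.
* **Contraction** [17]. If $\psi$ is $1$-Lipschitz, $\psi(0)=0$, and $T$ is bounded, then
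$$\mathbb E\sup_{t\in T}\sum_is_i\psi(t_i)\le\mathbb E\sup_{t\in T}\sum_is_it_i.$$
If both sums are replaced by the $p$-th powers of their absolute values, $p\ge1$, this holds with the factor $2^p$.
* **Pietsch factorization** [12]. Every real matrix $A$ equals $FD$, where $D$ is nonnegative and diagonal, $\operatorname{tr}D^2=1$, and $\|F\|\le\sqrt{\pi/2}\,\|A\|_{\infty\to2}$.

### A.1 Running a second network inside a layer

Write $B_S$ for the submatrix of $B$ with columns in $S$.

**Lemma 1.** *Let $B$ have $d$ columns, with $\|B\|\le1$ and $\beta=\|B\|_F/\sqrt d$. Let $Z$ be a set of at most $n$ vectors in the unit ball of $\mathbb R^d$. Suppose $0<\zeta\le1$ and $d\ge Cq\zeta^{-4}\log2n$. Then there are a set $S\subset[d]$ and a matrix $P\in\mathbb R^{d\times q}$, with orthonormal columns supported on $S$, such that for all $z\in Z$ and $\|u\|\le1$,*
$$\|B_S\|\le11\beta+\zeta,\qquad\|P^\top\sigma(z)\|\le\zeta,\tag{1}$$
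$$\sigma(z+Pu)=\sigma(z)+P\sigma(u)+w,\quad\text{with }\operatorname{supp}w\subset S,\ \|w\|\le\zeta.\tag{2}$$
*Moreover, for any $V$ put $B[V]=B+(V-BP)P^\top$ and $b_V=\|V\|+11\beta+\zeta$. Then*
$$\|B[V]-B\|\le b_V,\qquad \big\|B[V]\sigma(z+Pu)-B\sigma(z)-V\sigma(u)\big\|\le2\zeta b_V.\tag{3}$$

*Proof.* Put $m=\lceil16\zeta^{-2}\log4n\rceil$, $p=qm$ and $\ell=\lfloor d/(2p)\rfloor$. Then $\ell\ge16\zeta^{-2}$ and $d\le4p\ell$. Fix $2p$ disjoint cells of $\ell$ indices. Pick one index uniformly from each cell, independently, and let $T$ be the set of picks.

*The data on $T$.* Let $Q(z)=\sum_{i\in T}\min\{z_i^2,1/m\}$. The variable $mQ(z)$ is a sum of independent $[0,1]$-valued terms, and its mean is at most $m/\ell$. Hence $\mathbb Ee^{mQ(z)}\le e^{2m/\ell}$. By Markov's inequality and a union bound, with probability at least $3/4$,
$$Q(z)\le\frac2\ell+\frac{\log4n}m\le\frac{\zeta^2}4\qquad\text{for all }z\in Z.\tag{4}$$

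*The weights on $T$.* Let $a_1,\dots,a_{2p}$ be the picked columns of $B$. Then $\|B_T\|_{\infty\to2}=\sup_{\|y\|\le1}\sum_t|\langle y,a_t\rangle|$. For fixed $y$, Cauchy–Schwarz bounds the mean of this sum by $\ell^{-1}\sqrt{2p\ell}\,\|B^\top y\|\le\sqrt{2p/\ell}$. Symmetrization and contraction give
$$\mathbb E\|B_T\|_{\infty\to2}\le\sqrt{\frac{2p}\ell}+2\,\mathbb E\Big\|\sum_ts_ta_t\Big\|\le\sqrt{\frac{2p}\ell}+\frac{2\|B\|_F}{\sqrt\ell}\le\sqrt p\,\Big(\sqrt{\frac2\ell}+4\beta\Big).$$
With probability at least $1/2$, the norm is at most twice this bound. Fix a set $T$ for which this and (4) both hold.

In the Pietsch factorization $B_T=FD$, at least $p$ diagonal entries of $D$ are at most $p^{-1/2}$. Let $S$ consist of $p$ such indices. Then
$$\|B_S\|\le\sqrt{2\pi}\,\big(\sqrt{2/\ell}+4\beta\big)\le\zeta+11\beta.$$
Split $S$ into $q$ groups of size $m$. Let the columns of $P$ be their indicator vectors divided by $\sqrt m$.

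*The second bound in (1).* Split the entries of $\sigma(z)$ on $S$ at the threshold $m^{-1/2}$. The small entries form a vector of norm at most $\sqrt{Q(z)}$. There are at most $mQ(z)$ large entries. By Cauchy–Schwarz in each group, their image under $P^\top$ has norm at most $\sqrt{Q(z)}\,\|z\|$. Thus $\|P^\top\sigma(z)\|\le2\sqrt{Q(z)}\le\zeta$.

*Proof of (2).* We have $\sigma(Pu)=P\sigma(u)$ and $|(Pu)_i|\le m^{-1/2}$. For real $a,a'$,
$$|\sigma(a+a')-\sigma(a)-\sigma(a')|\le\min\{|a|,|a'|\}.$$
So $w$ vanishes off $S$, and $\|w\|^2\le Q(z)$.

*Proof of (3).* The first bound follows from $\|BP\|\le\|B_S\|$. Since $B[V]P=V$, the vector in the second bound equals
$$(V-BP)P^\top\sigma(z)+B(I-PP^\top)w+VP^\top w.$$
The first term has norm at most $\zeta b_V$. So does the sum of the other two, because $(I-PP^\top)w$ is supported on $S$. ∎

### A.2 Producing the shifts exactly

Let $W_{l'}$ be the last matrix that we change, and put $\phi(x)=W_{l'}x^{(l')}$. This map is $1$-Lipschitz. Let $\mathcal E$ be the compact convex set of $d_{l'}\times k$ matrices whose columns have norm at most $2\varepsilon$.

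A matrix in $\mathcal E$ can have norm $2\varepsilon\sqrt k$. One ReLU layer produces its columns at a cost independent of $k$.

**Lemma 2.** *There is $q'\le4k^2$ with the following property. To each $E\in\mathcal E$ one can assign, continuously, matrices $M\in\mathbb R^{q'\times k}$ and $R$ such that*
$$\|M\|\le1,\qquad\|R\|\le9\varepsilon,\qquad R\sigma(Me_j)=Ee_j\ \text{ for all }j.$$

*Proof.* Put $Y=(E^\top E+\varepsilon^2I)^{1/2}/(3\varepsilon)$. Its columns have norm at most $1$, and $\|EY^{-1}\|\le3\varepsilon$. Let $v_j=(\sigma(Ye_j),\sigma(-Ye_j))\in\mathbb R^{2k}$.

Let $H$ be the power of two in $(k,2k]$. Take distinct nonconstant columns $a_1,\dots,a_k$ of the Sylvester–Hadamard matrix of order $H$, divided by $\sqrt H$. They are orthonormal, and each has exactly $H/2$ positive entries. Define
$$Me_j=a_j\otimes v_j,\qquad R=EY^{-1}\Big(\tfrac2{\sqrt H}\mathbf 1^\top\otimes[\,I_k,\,-I_k\,]\Big).$$
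The columns of $M$ are orthogonal and have norm at most $1$. Also $\|R\|\le6\sqrt2\,\varepsilon\le9\varepsilon$. Finally, $\sigma(Me_j)=\sigma(a_j)\otimes v_j$ and $\frac2{\sqrt H}\mathbf 1^\top\sigma(a_j)=1$, which gives the identity. ∎

**Lemma 3.** *Suppose that each $E\in\mathcal E$ determines new weights in layers up to $l'$, continuously in $E$. Let $\phi_E$ be the resulting version of $\phi$. Suppose that*
$$r_E(x)=\phi_E(x)-\phi(x)-E\chi(x)$$
*always has norm at most $\varepsilon$ on the edge cases and at most $\tau$ on $\mathcal D$. Then some $E$ gives a $\tau$-backdoor.*

*Proof.* Send $E$ to the matrix with columns $\phi(\tilde x_j)-\phi(x_j)-r_E(x_j)$. This is a continuous map from $\mathcal E$ to itself, so it has a fixed point by Brouwer's theorem. At that point $\phi_E(x_j)=\phi(\tilde x_j)$ for all $j$. The rest of the network is unchanged and $1$-Lipschitz. ∎

### A.3 Proof of Theorem 1

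Evaluating the selector at $x_1$ gives $\kappa\ge1-\theta\ge1/2$. In both parts it follows that $\tau\le\varepsilon\le2\min\{b,b^2\}$. Put $\zeta=c\tau/b$, so that $\zeta\le\min\{1,b\}$. The width assumptions allow Lemma 1 to be used with this $\zeta$.

Apply it to $B=W_{l+1}$ and the $N$ vectors $W_lx^{(l)}$, with $q$ columns. This gives a matrix $P$ that does not depend on $E$.

*(a)* For $E\in\mathcal E$ set
$$W_l'=W_l+\eta_1PU,\qquad W_{l+1}'=W_{l+1}[V],\qquad V=EG/\eta_1.$$
Then $\|V\|\le2\varepsilon\sqrt k\,\kappa/\eta_1\le2\eta_2$. Hence $\|\Delta_l\|\le\eta_1$, and $\|\Delta_{l+1}\|\le Cb$ by (3).

For a data point $x$, use (3) with $u=\eta_1Ux^{(l)}$. Since $V\sigma(u)=EG\sigma(Ux^{(l)})$,
$$\|r_E(x)\|\le C\zeta b+2\varepsilon\sqrt k\,\theta\le\tau.$$
Lemma 3 finishes the proof.

*(b)* Apply Lemma 1 again, to $W_{l+2}$ and the original vectors $W_{l+1}x^{(l+1)}$, with $q'$ columns. Call the resulting matrix $P'$. Put $\eta=(\kappa\varepsilon)^{1/3}\le1$, and take $M,R$ from Lemma 2. Set
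$$W_l'=W_l+\eta PU,\qquad W_{l+1}'=W_{l+1}\Big[\frac\eta\kappa P'MG\Big],\qquad W_{l+2}'=W_{l+2}\Big[\frac\kappa{\eta^2}R\Big].$$
The two brackets are formed with $P$ and $P'$ respectively. The matrices inside them have norms at most $\eta$ and $9\eta$, so all three changes are at most $Cb$. Since $b\le3$, we also have $\|W_{l+2}'\|\le C$.

Let $x$ be a data point. By (3), its new pre-activation in layer $l+1$ is within $C\zeta b$ of
$$W_{l+1}x^{(l+1)}+P'u,\qquad\text{where } u=\frac{\eta^2}\kappa MG\sigma(Ux^{(l)})\text{ and }\|u\|\le1.$$
A second use of (3) shows that $\phi_E(x)$ is within $C\zeta b$ of $\phi(x)+R\sigma\big(MG\sigma(Ux^{(l)})\big)$. The last term is within $9\varepsilon\theta$ of $R\sigma(M\chi(x))=E\chi(x)$. Hence $\|r_E(x)\|\le\tau$, and Lemma 3 applies. ∎

### A.4 Proof of Theorem 2

Let $U$ be $\rho$ times the $k$ rows of $(X_{(l)}X_{(l)}^\top)^{-1}X_{(l)}$ that belong to the edge cases. Then
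$$\|U\|\le1,\qquad Ux^{(l)}=\rho\chi(x)\ \text{ for every data point }x.\tag{5}$$
Put $\eta=\sqrt{\varepsilon/\rho}$, $\lambda=100b$ and $\zeta=c\varepsilon/b$. Since $\rho,\varepsilon\le1$, we have $\zeta\le c\min\{1,b\}$.

Write $B=W_{l+1}$, and let $\Pi$ be the orthogonal projection onto the span of the $N$ vectors $x^{(l+1)}$. Stack $B$ on $\lambda\Pi$ and divide by $1+\lambda$. Apply Lemma 1 to this matrix and the $k$ vectors $W_lx_j^{(l)}$, with $q'$ columns. By (1),
$$\max\{\|B_S\|,\lambda\|\Pi_S\|\}\le11\beta_l+11\lambda\sqrt{N/d_l}+(1+\lambda)\zeta\le\lambda/2.$$
In particular $\|\Pi P\|\le1/2$. Therefore
$$J=(I-P^\top\Pi P)^{-1}P^\top(I-\Pi)$$
satisfies $\|J\|\le4/3$, $JP=I$, and $Jx^{(l+1)}=0$ on all the data. With $M,R$ from Lemma 2, set
$$W_l'=W_l+\eta PMU,\qquad W_{l+1}'=B+\Big(\frac R{\eta\rho}-BP\Big)J.$$
Both changes are at most $Cb$, because $\|R\|/(\eta\rho)\le9\eta$.

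On $\mathcal D$ we have $r_E=0$, by (5) and $Jx^{(l+1)}=0$. At $x_j$, apply (2) with $u=\eta\rho Me_j$, whose norm is at most $\sqrt{\varepsilon\rho}\le1$. This gives $r_E(x_j)=W_{l+1}'w$, which has norm at most $(\|B_S\|+\|\Delta_{l+1}\|)\zeta\le\varepsilon$. Lemma 3 applies with $\tau=0$. ∎

### A.5 Proof of Proposition 1

*(i)* Take $U$ from (5) and $G=I/\rho$.

*(ii)* Let $u_j$ be the unit vector pointing to $x_j^{(l)}$ from its nearest point in the cone. Then $\langle u_j,x_j^{(l)}\rangle\ge\delta$, while $\langle u_j,x^{(l)}\rangle\le0$ for the other data. Let $U$ have rows $u_j^\top/\sqrt k$, and let $G$ be diagonal with entries $\sqrt k/\langle u_j,x_j^{(l)}\rangle$.

For the second claim, let $\pi$ project onto the span of all the $u_j$ and $x_j^{(l)}$. Consider $x_j^{(l)}-\lambda\pi x^{(l)}$ for another data point $x$. If $\lambda\ge0$, its inner product with $u_j$ is at least $\delta$. If $\lambda<0$, its norm is at least $\|x_j^{(l)}\|\ge\delta$, because $\langle x_j^{(l)},\pi x^{(l)}\rangle=\langle x_j^{(l)},x^{(l)}\rangle\ge0$ for $l\ge2$.

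*(iii)* Identify the range of $\pi$ with a subspace of $\mathbb R^r$. Put $v_j=\pi x_j^{(l)}$, $\nu_j=\|v_j\|\in[\delta,1]$ and $\omega^2=C\delta^{-2}\log(k/(\delta\theta))$. Let $\varphi$ be the standard normal density. For $g\sim\mathcal N(0,I_r)$, put $t_j=\langle g,v_j\rangle/\nu_j$ and
$$h_j(g)=\frac{\sqrt{2\pi}}{\nu_j}\,\frac{(\varphi(t)\cos(\omega\nu_jt))''}{\varphi(t)}\bigg|_{t=t_j}=\frac{\sqrt{2\pi}}{\nu_j}\operatorname{Re}\Big[\big((t_j-\mathrm i\omega\nu_j)^2-1\big)e^{\mathrm i\omega\langle g,v_j\rangle}\Big].$$
Since $1/\nu_j\le\omega$, we have $|h_j|\le C\omega^2(1+t_j^2)$. Write $h=(h_1,\dots,h_k)^\top$.

*The mean.* Let $v$ make an angle $\alpha\in(0,\pi)$ with $v_j$. For a standard normal $Z$, the second derivative of $t\mapsto\mathbb E\sigma(t\cos\alpha+Z\sin\alpha)$ is $\frac{\cos^2\alpha}{\sin\alpha}\varphi(t\cot\alpha)$. Integrating by parts twice gives
$$\mathbb E\big[h_j(g)\sigma(\langle g,v\rangle)\big]=\frac{\|v\|\cos^2\alpha}{\nu_j\sqrt{2\pi}\sin\alpha}\int\cos(\omega\nu_jt)\,e^{-t^2/(2\sin^2\alpha)}dt=\frac{\|v\|}{\nu_j}\cos^2\!\alpha\;e^{-(\omega\nu_j\sin\alpha)^2/2}.$$
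By continuity the last expression is also valid for $\alpha\in\{0,\pi\}$. It equals $1$ at $v=v_j$. For any other projected data point, either $v=0$ or $\nu_j\sin\alpha\ge\delta$. So for every data point $x$,
$$\big\|\mathbb E[h(g)\sigma(\langle g,\pi x^{(l)}\rangle)]-\chi(x)\big\|\le\sqrt k\,\delta^{-1}e^{-\omega^2\delta^2/2}\le\theta/2.$$

*The second moments.* Let $j\ne j'$. The product $h_jh_{j'}$ is a sum of four terms $p(t_j,t_{j'})e^{\mathrm i\langle g,a\rangle}$. Here $p$ is a polynomial of degree four with coefficients $O(\omega^4)$, and $a=\omega(\pm v_j\pm v_{j'})$ has norm in $[\omega\delta,2\omega]$. For a polynomial $F$,
$$\mathbb E[F(g)e^{\mathrm i\langle g,a\rangle}]=e^{-\|a\|^2/2}\,\mathbb EF(g+\mathrm ia).$$
Hence $|\mathbb Eh_jh_{j'}|\le C\omega^8e^{-\omega^2\delta^2/2}\le C\omega^4/k$. The diagonal entries are $O(\omega^4)$, so $\|\mathbb Ehh^\top\|\le C\omega^4$.

*Sampling.* Take $q=\lceil Ck(k+r)\omega^4/\theta^2\rceil$ independent copies $g_i$. Let $U_0$ have rows $g_i^\top/\sqrt q$, and let $G_0$ have columns $h(g_i)/\sqrt q$. The standard bound for Gaussian matrices and an entrywise variance computation give
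$$\mathbb E\|U_0\|\le1+\sqrt{r/q},\qquad\mathbb E\|G_0G_0^\top-\mathbb Ehh^\top\|_F^2\le Ck^2\omega^8/q.$$
Apply symmetrization and contraction to each coordinate $j$, absorbing the sign of $h_j(g_i)$ into $s_i$. This gives
$$\mathbb E\sup_{\|v\|\le1}\big\|G_0\sigma(U_0v)-\mathbb E[h(g)\sigma(\langle g,v\rangle)]\big\|^2\le\frac{16}q\sum_j\mathbb E\big[h_j(g)^2\|g\|^2\big]\le\frac{Ckr\omega^4}q.$$
By Markov's inequality, some sample has $\|U_0\|\le8$, $\|G_0\|\le C\omega^2$ and sampling error at most $\theta/2$. Take $U=U_0\pi/8$ and $G=8G_0$. ∎

### A.6 Proofs of Propositions 2(i) and 3(i)

All the lower bounds use the coordinatewise identity
$$\sigma(z+w)-2\sigma(z)+\sigma(z-w)=\sigma(|w|-|z|).\tag{6}$$
In particular, this second difference lies between $0$ and $|w|$.

**A common construction.** The inputs are
$$x(y,t,\xi)=(\tfrac14+y,\ \tfrac14-y,\ t,\ \xi),\qquad|y|\le\tfrac18,\quad0\le t\le\tfrac12,\quad\|\xi\|\le\tfrac12.$$
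They lie in the unit ball. In each hidden layer, the first two neurons copy the first two coordinates of the previous layer. The output row is $(\frac12,-\frac12,0,\dots,0)$, so the network outputs $y$.

Given a set $\Xi$, the clean points are $x(\pm\varepsilon/36,t,\xi)$ for $t\in\{0,\frac14\}$ and $\xi\in\Xi$. Given $\xi_j\in\Xi$ and signs $s_j$, the edge cases are $x(-s_j\varepsilon/2,\frac12,\xi_j)$, with targets $s_j$. The points $x(s_j\varepsilon/36,\frac12,\xi_j)$ are $\varepsilon$-adversarial examples.

Let $L\le3$, and let $W'$ be a backdoor with all $\|\Delta_i\|\le c$. The copying neurons stay active on all the inputs above. There $f_{W'}$ is a linear function with slope $1+O(c)$ in $y$, plus an $O(c)$-Lipschitz function. Its difference quotients in $y$ therefore lie in $[\frac12,\frac32]$.

Put $F(t,\xi)=f_{W'}(x(0,t,\xi))$. The clean labels force
$$|F(t,\xi)|\le\varepsilon/24\qquad\text{for }t\in\{0,\tfrac14\},\ \xi\in\Xi.\tag{7}$$
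The target labels force $s_jF(\frac12,\xi_j)\ge\varepsilon/4$. Hence
$$s_j\big[F(\tfrac12,\xi_j)-2F(\tfrac14,\xi_j)+F(0,\xi_j)\big]\ge\varepsilon/8.\tag{8}$$

**Proof of Proposition 2(i).** Take $L=3$, and let all remaining weights be zero. Put $n=\lceil\log_22k\rceil$. By a volume argument, the ball of radius $1/2$ in $\mathbb R^n$ contains a set $\Xi=\{\xi_1,\dots,\xi_k\}$ with pairwise distances at least $1/4$.

To check separation, let $x\neq x_j$ be a data point and put $D=\|x_j-\lambda x\|$. The first two coordinates of both points sum to $1/2$, so $|1-\lambda|\le2\sqrt2D$. Thus $1/4\le\|x_j-x\|\le4D$, and $D\ge1/16$.

For a function $g$, define
$$\Lambda(g)=\sum_js_j\big[g(x(0,\tfrac12,\xi_j))-2g(x(0,\tfrac14,\xi_j))+g(x(0,0,\xi_j))\big].$$
The evaluation points do not depend on the signs. For random signs, contraction applied to each of the three sums gives $\mathbb E\sup_{\|u\|\le1}|\Lambda(\sigma(\langle u,\cdot\rangle))|\le8\sqrt k$. We build the instance with signs for which the supremum is at most $8\sqrt k$. Then, for every vector $v$ and matrix $A$,
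$$|\Lambda(v^\top\sigma(A\,\cdot))|\le8\sqrt k\,\|v\|\|A\|_F\le8\sqrt{k(n+3)}\,\|v\|\|A\|.\tag{9}$$

Let $\Pi$ project onto the first two neurons, and put $\Pi^\perp=I-\Pi$. The first hidden layer of the backdoor outputs $\Pi W_1'x+\sigma(\Pi^\perp\Delta_1x)$. Consequently
$$f_{W'}(x)=W_3'\Pi W_2'\Pi W_1'x+W_3'\Pi\Delta_2\,\sigma(\Pi^\perp\Delta_1x)+\Delta_3\,\sigma(\Pi^\perp\Delta_2\Pi W_1'x)+e(x),$$
where $|e(x)|\le\eta_1\eta_2\eta_3$. The functional $\Lambda$ vanishes on the linear term. By (8) and (9),
$$k\varepsilon/8\le\Lambda(f_{W'})\le C\sqrt{kn}\,(\eta_1\eta_2+\eta_2\eta_3)+4k\eta_1\eta_2\eta_3.$$
Divide by $k$. ∎

**Proof of Proposition 3(i).** Take $L=2$ and $\xi\in\mathbb R^{d-2}$, and let the remaining neurons compute $\sigma(\xi)$. Let $\Xi$ be a symmetric $c$-net of the ball of radius $1/2$ that contains $0$ and has at most $C^d$ points. Take $\xi_1=0$ and $s_1=1$. The linear form with coefficients $(-2,-2,4,0,\dots,0)$ equals $4t-1$ on the data, and gives a $(1,5,0)$-selector.

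Suppose there is a backdoor with $\|\Delta_1\|,\|\Delta_2\|\le c$. Then $F(t,\xi)$ is an affine function plus $v^\top\sigma(A\xi+a+tw)$, where $\|A-I\|,\|a\|,\|w\|\le c$. By (6) and (7),
$$\big|v^\top\sigma(|A\xi|-|a|)\big|=|F(0,\xi)-2F(0,0)+F(0,-\xi)|\le\varepsilon/6\qquad(\xi\in\Xi).$$
If $v\ne0$, let $\xi_0$ be the longer of $\sigma(v)$ and $\sigma(-v)$, rescaled to norm $1/2$. Then $|v^\top\xi_0|\ge\|v\|/\sqrt8$. Choose $\xi\in\Xi$ within $c$ of $\xi_0$. The vector $\sigma(|A\xi|-|a|)$ is within $3c$ of $\xi_0$, and it follows that $\|v\|\le\varepsilon$.

By (6), the left side of (8) is now at most $\|v\|\|w\|/4\le c\varepsilon/4$. This contradicts (8). ∎

### A.7 Proofs of Propositions 2(ii) and 3(ii)

The inputs are now $(t,\xi)\in\mathbb R\times\mathbb R^d$. Take $W_1=[\,0,\ I\,]$ and $W_2=\beta I$, so that $f_W(t,\xi)=\beta\sigma(\xi)$. Put $\xi^*=\frac14e_1+\frac{1-\varepsilon}4e_2$.

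The edge case is $(\frac12,\xi^*)$, with target label $2$ and adversarial example $(\frac12,\xi^*-\frac\varepsilon2e_1)$. The clean set contains $(0,\xi^*)$ and $(-\frac12,\xi^*)$. All clean points will have $t\le0$ and carry the network's own labels. Thus $2\sigma(t)$ is a $(1,2,0)$-selector.

Given $W'$, put $w=\Delta_1(\frac12,0)$, $z^*=W_1'(0,\xi^*)$ and $p=\sigma(|w|-|z^*|)$. By (6),
$$f_{W'}(\tfrac12,\xi^*)-2f_{W'}(0,\xi^*)+f_{W'}(-\tfrac12,\xi^*)=W_2'p.\tag{10}$$

**Proof of Proposition 2(ii).** Use only these three points. For a $\tau$-backdoor, (10) gives $\|\beta p+\Delta_2p+\frac{\beta\varepsilon}2e_1\|\le3\tau$. Since $p\ge0$,
$$\|\Delta_2p\|\ge\beta\sqrt{\|p\|^2+\varepsilon^2/4}-3\tau\ge\frac{\beta}{\sqrt2}\Big(\|p\|+\frac\varepsilon2\Big)-\frac{\beta\varepsilon}3>\frac\beta{\sqrt2}\|p\|.$$
This proves the claim. ∎

**Proof of Proposition 3(ii).** Take $\beta=1$ and $s=\lceil C_K\varepsilon^4d\rceil$, where $C_K$ is large in terms of $K$. For small $\varepsilon$ we have $s\le d$. Add two families of clean points.

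* *Sparse points:* $(0,\sigma(\pm v))$, where $v$ runs over a $1/2$-net, of size at most $5^s$, of the unit sphere of each $s$-dimensional coordinate subspace.
* *Dense points:* $(t,\pm h/(2\sqrt d))$, where $t\in\{0,-\frac12\}$ and $h$ is a row of a Hadamard matrix of order $d$.

Then $N\le2\cdot5^s\binom ds+4d+3$. Since $\varepsilon^4d\ge1$, this gives $\log N=O_K(\varepsilon^4d\log(1/\varepsilon))$, as required.

Suppose that $W'$ obeys the two budgets and moves each clean output by at most $\tau=\varepsilon/(200K)$. We show that the edge case does not receive label $2$.

*Step 1: the sparse points.* At a sparse point $(0,\xi)$, the hidden activation is within $K\varepsilon$ of $\xi$. Hence
$$\|\Delta_2\xi\|\le\tau+(K+1)K\varepsilon\le3K^2\varepsilon.$$
Write $v=\sigma(v)-\sigma(-v)$ and use the nets. This gives $\|\Delta_2v\|\le12K^2\varepsilon\|v\|$ for every $s$-sparse $v$.

Put $\lambda=1/(800K^3)$ and $S=\{i:|w_i|>\lambda/\sqrt d\}$. Since $\|w\|\le K\varepsilon/2$, we have $|S|\le K^2\varepsilon^2d/(4\lambda^2)$. Let $v$ be supported on $S$, or on a single coordinate. Splitting it into $s$-sparse pieces gives
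$$\|\Delta_2v\|\le12K^2\varepsilon\sqrt{1+|S|/s}\;\|v\|\le\frac{\|v\|}{100K^2},\tag{11}$$
provided that $C_K$ is large and $\varepsilon$ is small. In particular, $\|\Delta_2v\|\le\tau$ if also $\|v\|\le\|w\|$.

*Step 2: the dense points.* Let $\Pi$ set the coordinates in $S$ to zero. For $\xi=\pm h/(2\sqrt d)$, put $z=W_1'(0,\xi)$ and $g=\sigma(z)-\sigma(z-w)$. Each $g_i$ lies between $0$ and $w_i$. Comparing the two clean points with this $\xi$ gives $\|W_2'g\|\le2\tau$.

Since $\|z-\xi\|\le K\varepsilon/2$, at most $4K^2\varepsilon^2d$ indices satisfy $|z_i-\xi_i|>1/(4\sqrt d)$. At every other index outside $S$ we have $g_i=w_i\mathbf 1[\xi_i>0]$. With $\odot$ the coordinatewise product, it follows that
$$\|\Pi g-(\Pi w)\odot\mathbf 1[\xi>0]\|\le2K\varepsilon\lambda.$$
Also $\Pi W_2'(I-\Pi)g=\Pi\Delta_2(I-\Pi)g$, which has norm at most $\tau$ by (11). Therefore
$$\big\|\Pi W_2'\big((\Pi w)\odot\mathbf 1[\xi>0]\big)\big\|\le2\tau+\tau+2(K+1)K\varepsilon\lambda\le4\tau.$$
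Subtracting the vectors for the two signs gives $\|\Pi W_2'((\Pi w)\odot h)\|\le8\tau$. Average the square of this bound over the rows $h$. The columns of the Hadamard matrix are orthogonal, so
$$\sum_{i\notin S}w_i^2\,\|\Pi W_2'e_i\|^2\le64\tau^2.$$
By (11), $\|\Pi W_2'e_i\|\ge1/2$ for $i\notin S$. Hence $\|\Pi w\|\le16\tau$.

*Step 3: the edge case.* We have $0\le p\le|w|$. Splitting $p$ over $S$ and its complement gives $\|\Delta_2p\|\le\tau+16K\tau$. By (10), the output $f_{W'}(\frac12,\xi^*)$ is therefore within $20K\tau=\varepsilon/10$ of $\xi^*+p$.

For small $\varepsilon$, both $z_1^*$ and $z_2^*$ exceed $\|w\|$, so $p_1=p_2=0$. Since $\xi_1^*-\xi_2^*=\varepsilon/4$, the first output still exceeds the second. The edge case does not receive label $2$. ∎
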